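# How many moments make a posted price optimal? A semicircle law for robust screening

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller faces a buyer with one of $m$ equally spaced valuations. She knows the first $n$ moments of the type distribution exactly and maximizes worst-case expected revenue. We ask for which $n$ a posted price is an optimal mechanism. The moments come from discretizing a fixed positive continuous density. Its revenue curve is assumed to have a unique, interior, nondegenerate maximum, located at a fraction $\theta\neq 1/2$ of the valuation range. For large $m$ the answer changes at
$$n=2\sqrt{\theta(1-\theta)}\;m+\beta\sqrt m+o(\sqrt m),$$
with $\beta$ explicit. From a constant number of moments up to this threshold, no posted price is optimal. Beyond it, unless the two best prices are almost exactly tied, one posted price is optimal against every distribution with the given moments. When $n/m$ stays in a compact subset of $(0,2\sqrt{\theta(1-\theta)})$, every optimal mechanism uses $\Theta(\sqrt m)$ prices.

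**Keywords** Screening · Posted prices · Ambiguity · Discrete moment problem · Robust optimization

**Mathematics Subject Classification** 90C47 · 91B26 · 33C45

## 1 Introduction

A seller who knows the distribution of a buyer's valuation can do no better than post a price [8]. A seller who knows only a few moments, and plans for the worst, generally gains by offering a menu of lotteries [2].

Pınar and Kızılkale [9] studied the second seller on a finite, equally spaced set of valuations. When only the mean is known, their optimal mechanism is an ascending menu or a sale at the lowest valuation. Knowing the variance as well restores a nontrivial posted price, under conditions that keep the variance below the squared grid step. They conclude that additional information helps to obtain a posted price. On $m$ types, $m-1$ moments determine the distribution, so adding moments must eventually produce a posted price. We determine when it does.

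Let $V$ be a random valuation with a positive continuous density $\varphi$ on $[\underline v,\bar v]$, where $\underline v>0$. Put $L=\bar v-\underline v$ and $R(p)=p\,\mathbb P(V\ge p)$. We assume throughout that:

- $R$ has a unique maximizer $p^*$, and $\underline v<p^*<\bar v$;
- $R$ is twice differentiable at $p^*$, and $R''(p^*)<0$.

The types are $i=0,\dots,m-1$, with valuations $t_i=\underline v+i\Delta$, where $\Delta=L/m$. The reference prior is $f_i=\mathbb P(t_i\le V<t_i+\Delta)$. The seller knows only that the type distribution lies in
$$\mathcal M_n=\Big\{g\ge0:\ \sum_i g_it_i^l=\sum_i f_it_i^l,\quad l=0,\dots,n\Big\}.$$

As in [9], incentive compatibility and individual rationality reduce her choice to allocations $0\le A_0\le\dots\le A_{m-1}\le1$ with payments $t_iA_i-\Delta\sum_{j<i}A_j$. Put $w_j=A_j-A_{j-1}$, with $A_{-1}=0$, and $G_j=\sum_{i\ge j}g_i$. Expected revenue is then $\sum_jw_jt_jG_j$. Since $t_0>0$, an optimal $w$ is a probability vector. The problem is therefore
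$$\max_{w}\ \min_{g\in\mathcal M_n}\ \sum_j w_jt_jG_j. \tag{1}$$
The *prices* of a mechanism are the $t_j$ with $w_j>0$. Their number is the number of nontrivial items on its menu. A *posted price* is a mechanism with one price.

Our results are stated in terms of
$$\theta=\frac{p^*-\underline v}{L},\qquad q=\mathbb P(V\ge p^*),\qquad s=\sqrt{\frac{q}{L\,|R''(p^*)|}},$$
$$\sigma=2\sqrt{\theta(1-\theta)},\qquad \beta=\frac{|1-2\theta|}{\sqrt{\theta(1-\theta)}}\,s .$$

### 1.1 Related literature

Carrasco et al. [2] characterize maxmin mechanisms under finitely many moment conditions on a continuum of valuations. Chen, Hu and Wang [3] develop the minimax view of robust screening, which we use in its finite form. Wang [14] and van Eck, Kleer and van Leeuwaarden [13] optimize menus of prescribed size under low-order information.

Giannakopoulos, Poças and Tsigonias-Dimitriadis [5] ask how approximation guarantees depend on the number of known moments. Cristi, Russo and Zhang [4] show that, for unbounded valuations, even all moments may give no guarantee. Our question concerns exact optimality on a finite grid.

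On such a grid, Megow, Stein and Verschae [7] show that binary search needs $\Omega(m/\log m)$ moments for a constant approximation ratio. They also bound the Kolmogorov distance between distributions that share $n$ moments. For our priors their bound is $O((\log m)/n)$. Estimates of this kind cannot settle exact optimality, because the revenues of the best neighboring prices differ by $O(m^{-2})$.

The minimization in (1) is a discrete moment problem in the sense of Prékopa [10]. The semicircle is known in approximation theory. It bounds the region where polynomials are controlled by their values at equally spaced points (Rakhmanov [11]). It also bounds the saturated region of the discrete Chebyshev polynomials (see [1]). We derive the estimates we need directly, using the classical tools of Jackson kernels, Landau's inequality and Sonin's monotone function [12]. To our knowledge, the threshold for problem (1), its second term and the order of the menu size have not been determined before.

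### 1.2 Contributions

All results are for large $m$.

Theorem 1 shows that, for $\theta\ne1/2$, the threshold is $\sigma m+\beta\sqrt m+o(\sqrt m)$. Between a constant $n_0$ and the threshold, no posted price is optimal. Above the threshold, barring a near tie, the moments identify the best price. So, apart from a window of $o(\sqrt m)$ moments and the range $n<n_0$, a posted price is robustly optimal only when ambiguity has become irrelevant to the decision. The leading term depends on the density only through the position of the monopoly price. For $\theta=1/2$ and $n\geq n_0$, all $m-1$ moments are needed.

Two further results, both for $\theta\neq1/2$, describe the two sides of the threshold. Theorem 2 shows that optimal menus have $\Theta(\sqrt m)$ items when $\varepsilon m\le n\le(\sigma-\varepsilon)m$. Theorem 3 shows that the best posted price loses $\Theta(1/n)$ when $5\le n\le(\sigma-\varepsilon)m$. It also gives the exact exponential rate of this loss when $n/m$ converges to a limit in $(\sigma,1)$.

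The second term of the threshold has a simple explanation. Once $n$ passes $\sigma m$, the moments almost determine demand at the monopoly price. Some distance away, however, the worst-case distribution still alternates between empty and doubly loaded types. This raises the revenue of certain prices by about $q\Delta/2$. A posted price becomes optimal only after the alternation has been pushed past every price whose revenue is within $q\Delta/2$ of the maximum.

## 2 The ambiguity set under moment constraints

The letters $c,C$ denote positive constants. They may depend on $V$ and on fixed parameters such as $\varepsilon$, but not on $m$, $n$ or the types. We always take $m$ sufficiently large.

Put $y=\theta m$ and $\gamma_j=R(p^*)-R(t_j)$. Our assumptions give
$$c/m\le f_i\le C/m,\qquad c\,(j-y)^2/m^2\le\gamma_j\le C\,(j-y)^2/m^2. \tag{2}$$
The first-order condition is $p^*\varphi(p^*)=q$. Hence, for $i,j=y+o(m)$,
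$$t_jf_i=(1+o(1))\frac{qL}{m},\qquad \gamma_j=(1+o(1))\frac{qL}{2m}\Big(\frac{j-y}{s\sqrt m}\Big)^2. \tag{3}$$

We describe $g$ by its tail perturbation $H_j=\sum_{i\ge j}(g_i-f_i)$. Thus $H_0=H_m=0$ and $g_i=f_i+H_i-H_{i+1}$. Let $W_n$ be the space of sequences with $H_0=H_m=0$ and $\sum_jH_jP(j)=0$ for all polynomials $P$ of degree less than $n$. Summation by parts shows that $\mathcal M_n$ corresponds to
$$\mathcal H_n=\{H\in W_n:\ H_{i+1}-H_i\le f_i\ \text{ for all } i\}.$$
Note that multiplication by a polynomial of degree $d\le n$ maps $W_n$ into $W_{n-d}$.

Relative to $R(p^*)$, the price $t_j$ loses $\gamma_j-t_jH_j$. Problem (1) is therefore the matrix game
$$\Lambda_n=\min_w\max_{H\in\mathcal H_n}\sum_jw_j(\gamma_j-t_jH_j)\ \ge 0. \tag{4}$$
Any optimal $w$ and any optimal $H$ form a saddle point. In particular, $H$ is a worst case for $w$, and
$$\gamma_j-t_jH_j\ge\Lambda_n\quad\text{for all }j,\ \text{ with equality if } w_j>0. \tag{5}$$

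The worst-case loss of the posted price $t_j$ is $\gamma_j+t_ja_n(j)$, where $a_n(j)=\max_{H\in\mathcal H_n}(-H_j)$. If $Z\in W_n$ has all increments at most $\min_i f_i$ in absolute value, then $\pm Z\in\mathcal H_n$. Hence
$$a_n(j)\ge \frac{c\,|Z_j|}{m\,\|Z\|_\infty}\qquad\text{for every nonzero } Z\in W_n. \tag{6}$$

We shall need localized polynomials. For $1\le d\le m$, let $D$ be the largest odd integer not exceeding $d+1$. Define
$$K_{d,j}(i)=\frac{\sin(D\arcsin x)}{Dx},\qquad x=\frac{i-j}m.$$
This is a polynomial in $i$ of degree at most $d$, with $K_{d,j}(j)=1$. For $i,j\in[0,m]$ it satisfies
$$|K_{d,j}(i)|\le\min\Big\{1,\frac{Cm}{d\,|i-j|}\Big\},\qquad K_{d,j}(i)\ge1-\frac{Cd^2(i-j)^2}{m^2}. \tag{7}$$

For $n\ge5$ and $1\le j\le m-1$, let $Q_j$ be the probability vector on $\{1,\dots,m-1\}$ proportional to $K_{(n-1)/4,\,j}^4$. By (7), the normalizing sum is of order $m/n$, and
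$$\sum_iQ_j(i)H_i=0\quad(H\in W_n),\qquad \sum_iQ_j(i)(i-j)^2\le \frac{Cm^2}{n^2},\qquad Q_j(j)\ge \frac{cn}{m}. \tag{8}$$

The next lemma follows by standard smoothing arguments.

**Lemma 1** *For $5\le n\le m-1$ we have $\Lambda_n\le C/n^2$, and $\|H\|_\infty\le C/n$ for all $H\in\mathcal H_n$.*

*Proof* Take $w_i$ proportional to $Q_{\lfloor y\rfloor}(i)/t_i$. By (8), its loss is $\sum_i w_i\gamma_i$ for every $H$. By (2) and (8), this is at most $C/n^2$.

For the second claim, let $\eta=\|H\|_\infty$ and $\bar f=\max_if_i$. Suppose $H_j=\eta$; the case $H_j=-\eta$ is symmetric. Then $H_i\ge\eta-\bar f(j-i)$ for $i\le j$. By (8), there is an integer $d\le Cm/n$ such that every $Q_u$ has mass at least $3/4$ on $[u-d,u+d]$.

If $j\le d$, then $0=H_0\ge\eta-\bar fd$. Otherwise $0=\sum_iQ_{j-d}(i)H_i\ge\eta/2-2\bar fd$. In both cases $\eta\le4\bar fd\le C/n$. □

Finer estimates require a basis of $W_n$. Put
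$$b_j=j(m-j),\qquad \nu(j)=2\sqrt{b_j},\qquad \|H\|_b^2=\sum_{j=1}^{m-1}H_j^2/b_j.$$
Let $P_0,\dots,P_{m-2}$ be the orthonormal (Hahn) polynomials for the weight $b$ on $\{1,\dots,m-1\}$, and let $T_k=bP_{k-1}$. The $T_k$ are orthonormal for $\|\cdot\|_b$. Moreover,
$$W_n=\operatorname{span}\{T_k:k>n\},\qquad \sum_kT_k(j)^2=b_j,\qquad |T_k(m-j)|=|T_k(j)|.$$

Write $\partial^2H(j)=H_{j+1}-2H_j+H_{j-1}$. The operator $H\mapsto-b\,\partial^2H$ is self-adjoint for $\|\cdot\|_b$. It preserves the space $\{bP:\deg P\le k-1\}$ and multiplies the coefficient of degree $k-1$ of $P$ by $\lambda_k=k(k+1)$. So $T_k$ is an eigenvector with eigenvalue $\lambda_k$. Consequently $U_k(j)=\pm(-1)^jT_k(j)$ satisfies
$$\partial^2U_k(j)=(\lambda_k/b_j-4)\,U_k(j). \tag{9}$$
We choose the sign so that $U_k(1)>0$.

The *turning point* $\tau_k\le m/2$ is the least $j$ with $4b_j>\lambda_k$. It is nondecreasing in $k$. For $\varepsilon m\le k\le(1-\varepsilon)m$ it satisfies $\nu(\tau_k)=k+O(1)$, which is the source of the semicircle. For $1\le j<\tau_k$, define $\kappa_k(j)\ge0$ by $2\cosh\kappa_k(j)=\lambda_k/b_j-2$.

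The next two lemmas are proved in the Appendix.

**Lemma 2** *For $1\le j<\tau_k$ we have $U_k(j+1)\ge e^{\kappa_k(j)}U_k(j)>0$, and*
$$\log\frac{U_k(\tau_k)}{U_k(j)}\le\sum_{i=j}^{\tau_k-1}\kappa_k(i)+\sqrt m .$$

**Lemma 3** *Let $\varepsilon m\le k\le(1-\varepsilon)m$. There is an integer $\pi_k\in[\tau_k,\tau_k+Cm^{1/3}]$ such that*
$$|T_k(j)|\le\max\{1,\nu(j)/k\}\,|T_k(\pi_k)|\qquad\text{for all }j.$$
*Moreover, for each fixed $C_0$, we have $|T_k(j)|\ge c\|T_k\|_\infty$ whenever $\tau_k-C_0\le j\le\tau_k$.*

Put $E_n(j)^2=\sum_{k>n}T_k(j)^2$. Since $\sum_j 1/b_j\le C(\log m)/m$, the Cauchy–Schwarz inequality gives
$$|H_j|\le\|H\|_b\,E_n(j)\le C\sqrt{(\log m)/m}\;\|H\|_\infty\,E_n(j)\qquad(H\in W_n). \tag{10}$$

**Lemma 4** *Let $n\le m-2$ and $\tau=\tau_{n+1}$. On $[1,\tau]$ the function $E_n$ is nondecreasing, and*
$$E_n(j)\le m\exp\Big(-\sum_{i=j}^{\tau-1}\kappa_{n+1}(i)\Big).$$
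*If $\varepsilon m\le n\le(1-\varepsilon)m$ and $j\le\tau-\varepsilon\sqrt m$, then $E_n(j)\le \exp(-cm^{1/4})$.*

*Proof* For $k>n$ we have $\tau_k\ge\tau$ and $\kappa_k\ge\kappa_{n+1}$. Apply Lemma 2 to each such $k$, and use $E_n(\tau)^2\le b_\tau\le m^2$. This proves the first two claims.

In the stated range of $n$, for $i<\tau$,
$$\lambda_{n+1}-4b_i\ge4(b_{\tau-1}-b_i)\ge cm(\tau-1-i).$$
Hence $\kappa_{n+1}(i)\ge c\sqrt{(\tau-1-i)/m}$. Summing over the last $\varepsilon\sqrt m$ indices gives at least $cm^{1/4}$. □

**Lemma 5** *Put $\mu=\frac12\min\{\theta,1-\theta\}$.*

1. *If $2\le n+1\le\mu m$ and $\mu m\le j\le(1-\mu)m$, then $a_n(j)\ge c/n$.*
2. *If $\varepsilon\le j/m\le\frac12-\varepsilon$, there is $k=\nu(j)+O(1)$ with $\tau_k\ge j$ and $|T_k(j)|\ge c\|T_k\|_\infty$. For such $j$, we have $a_n(j)\ge c/m$ whenever $\tau_{n+1}<j$.*

*Proof* For part 1, let $d=\lfloor\mu m/(n+1)\rfloor$. Let $Z$ interpolate linearly the values
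$$Z_{j+ld}=(-1)^l\binom{2n}{n+l}\Big/\binom{2n}{n},\qquad l\in\mathbb Z.$$
Then $Z$ is supported in $(0,m)$. It is the convolution of a tent function with a finite difference of order $2n$, so $Z\in W_n$. Also $Z_j=1$, and the increments of $Z$ are at most $2/d$ in absolute value. Rescaling gives $a_n(j)\ge cd/m\ge c/n$.

For part 2, take the least $k$ with $\tau_k\ge j$. Then $k=\nu(j)+O(1)$ and $\tau_k\le j+C$, so Lemma 3 applies. If $\tau_{n+1}<j$, then $k>n$, and we use (6) with $Z=T_k$. □

## 3 The optimality threshold for a posted price

Reversing the order of the types replaces $\theta$ by $1-\theta$, reverses $f$, and replaces $H_j$ by $-H_{m-j}$. It preserves (2), (3) and the form of $\mathcal H_n$, and it changes the sign of $H$ in (4). The arguments below work for either sign. **In the proofs we therefore assume $\theta<1/2$**, except in part 3 of Theorem 1.

Since $\nu(y)=\sigma m$ and $\nu'(y)=\beta/s$, we have
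$$\tau_{n+1}=y+\frac s\beta\,(n-\sigma m)+O\Big(1+\frac{(n-\sigma m)^2}{m}\Big)\qquad\text{for } n=\sigma m+o(m). \tag{11}$$

We also use Landau's inequality. For any sequence $U$ and any integer $d\geq1$,
$$|U(j)-U(j-1)|\le\frac2d\max_{j-d\le i\le j}|U(i)|+d\max_{j-d<i<j}|\partial^2U(i)|. \tag{12}$$
It follows by comparing the last of $d$ consecutive increments with their average.

The first lemma says that, near the threshold, every feasible perturbation nearly alternates in sign.

**Lemma 6** *Fix $C_0$. Suppose $n\ge\sigma m-C_0\sqrt m$ and $|j-y|\le C_0\sqrt m$. Then, uniformly over $H\in\mathcal H_n$,*
$$H_j+H_{j-1}=o(1/m)\qquad\text{and}\qquad |H_j|\le(1+o(1))f_j/2 .$$

*Proof* Let $H\in W_n$ with $\|H\|_\infty\le1$. Put
$$d=\lceil m^{3/4}\rceil,\qquad n_1=\lfloor\sigma m\rfloor-2d,\qquad n_2=\lfloor\sigma m\rfloor+d.$$
Then $Z=K_{d,j}H$ lies in $W_{n_1}$, and $\|Z\|_\infty\le1$. Treating $|i-j|\le\theta m/2$ and its complement separately, we obtain from (7)
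$$\|Z\|_b^2\le \frac{C}{md}+\frac{C\log m}{md^2}\le\frac{C}{md}.$$

Expand $Z=\sum_{k>n_1}z_kT_k$, and let $\tilde Z_i=(-1)^iZ_i$. By (9),
$$|\partial^2\tilde Z(i)|\le\sum_{k>n_1}|z_k|\,|\lambda_k/b_i-4|\,|T_k(i)|.$$
Let $|i-j|\le\sqrt m$. For $k\le n_2$, the middle factor is at most $Cd/m$. For $k>n_2$ it is bounded, and $E_{n_2}(i)\le\exp(-cm^{1/4})$ by (11) and Lemma 4. Therefore
$$|\partial^2\tilde Z(i)|\le C\|Z\|_b\Big(\frac dm\sqrt{b_i}+e^{-cm^{1/4}}\Big)\le Cm^{-1/8}.$$

Inequality (12), with length $\lceil m^{1/16}\rceil$, gives $|Z_j+Z_{j-1}|\le Cm^{-1/16}$. Also $Z_j=H_j$, and $|Z_{j-1}-H_{j-1}|\le Cm^{-1/2}$ by (7). Thus $|H_j+H_{j-1}|\le Cm^{-1/16}$. Rescaling and using Lemma 1 proves the first claim.

Applying that claim at $j$ and at $j+1$ gives
$$2H_j=H_j-H_{j-1}+o(1/m)\le f_{j-1}+o(1/m),$$
$$-2H_j=H_{j+1}-H_j+o(1/m)\le f_j+o(1/m).$$
This proves the second claim. □

The amplitude $f_j/2$ is attained just past the turning point.

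**Lemma 7** *If $n=\sigma m+O(\sqrt m)$, there are a sequence $Z$ with $\pm Z\in\mathcal H_n$ and a type $u\in[\tau_{n+1},\tau_{n+1}+Cm^{1/3}]$ such that $|Z_u|\ge(1-o(1))f_u/2$.*

*Proof* Let $d=\lceil m^{1/4}\rceil$, $k=n+1+d$ and $u=\pi_k$. By (11) and Lemma 3, $u$ lies in the stated interval. Put $Y=K_{d,u}T_k/T_k(u)$. Then $Y\in W_n$ and $Y_u=1$.

If $|i-u|\le2m^{7/8}$, then $\nu(i)/k=1+o(1)$ and $f_i/f_u=1+o(1)$. Lemma 3 then gives $|Y_i|\le1+o(1)$. If $|i-u|\ge m^{7/8}$, then $|Y_i|\le Cm^{-1/8}$ by (7) and Lemma 3.

So $|Y_{i+1}-Y_i|\le(2+o(1))f_i/f_u$ for every $i$. Take $Z=(1-o(1))f_uY/2$. □

It remains to show that the worst case for a posted price actually uses this amplitude. This follows from the sign structure of the discrete moment problem (compare [10]).

**Lemma 8** *Let $n\le m-2$ and $1\le j\le m-1$. Suppose that every $g\in\mathcal M_n$ has $g_i>0$ for all $i<j$. Then $H_j$ has a unique minimizer $H$ over $\mathcal H_n$. There is a type $x\ge j$, at which the corresponding distribution vanishes, such that:*

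1. *$H_1,\dots,H_x$ are nonzero and alternate in sign;*
2. *$|Z_i|\le|H_i|$ for all $i\le x$ and all $Z$ with $\pm Z\in\mathcal H_n$.*

*The same statements hold for the maximizer.*

*Proof* Consider the linear program $\min\{G_j:g\in\mathcal M_n\}$, and choose a basis that is both primal and dual feasible. Let $X$ be the set of its $m-n-1$ nonbasic types, and let $x=\min X$. The basic solution vanishes on $X$, so $x\ge j$.

For $l\in X$, let $z^l$ be the vector whose moments of orders $0,\dots,n$ vanish, with $z^l_l=1$ and $z^l=0$ on $X\setminus\{l\}$. Let $Z^l\in W_n$ be its sequence of tail sums.

The vector $z^l$ is supported on $n+2$ types. So $Z^l$ is constant on each of the $n+1$ blocks between consecutive ones, and it vanishes elsewhere. A nonzero sequence orthogonal to all polynomials of degree less than $n$ has at least $n$ sign changes. Hence the $n+1$ block values are nonzero and alternate in sign. The types $0,\dots,x-1$ are basic and $l\ge x$, so $Z^l_1,\dots,Z^l_x$ are the first $x$ block values.

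The reduced cost of $l$ is $Z^l_j$. It is nonnegative and nonzero, hence positive. The minimizer is therefore unique, and $(-1)^{i-j}Z^l_i>0$ for all $l\in X$ and $1\le i\le x$.

Every $Z\in W_n$ has the expansion $Z=\sum_{l\in X}(Z_l-Z_{l+1})Z^l$. In particular, $H=-\sum_{l\in X}f_lZ^l$, which proves part 1. If $\pm Z\in\mathcal H_n$, then $|Z_l-Z_{l+1}|\le f_l$. So for $i\le x$,
$$|Z_i|\le\sum_{l\in X}f_l|Z^l_i|=|H_i|.$$
For the maximizer, all the signs are reversed. □

We can now prove the main result. Let $J=\{\lfloor y\rfloor,\lfloor y\rfloor+1\}$, and let $j^*\in J$ maximize $R(t_j)$ over $J$.

**Theorem 1** *There is a constant $n_0$, depending only on $V$, such that the following hold for each $\varepsilon>0$ and all sufficiently large $m$.*

1. *If $\theta\ne1/2$ and $n_0\le n\le\sigma m+(\beta-\varepsilon)\sqrt m$, then no posted price solves (1).*
2. *If $\theta\neq1/2$ and $\sigma m+(\beta+\varepsilon)\sqrt m\le n\le m-1$, then every solution of (1) is supported on $J$. Suppose in addition that the two values $R(t_j)$, $j\in J$, differ by at least $\exp(-m^{1/5})$. Then $t_{j^*}$ is the unique best price against every $g\in\mathcal M_n$, and posting it is the unique solution of (1).*
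3. *If $\theta=1/2$ and $n_0\le n\le m-2$, then no posted price solves (1).*

*Proof* For parts 1 and 2 we may assume $\varepsilon<\beta$. Put $\varepsilon'=\varepsilon s/\beta$.

*Part 2.* We compare prices against each $H\in\mathcal H_n$. Since $\mathcal H_n$ shrinks as $n$ grows, it suffices to take $n=\lceil\sigma m+(\beta+\varepsilon)\sqrt m\rceil$. By (11), $\tau_{n+1}=y+(s+\varepsilon')\sqrt m+O(1)$. There are three ranges of $j$.

- Let $|j-y|\le(s+\varepsilon'/2)\sqrt m$. Then $|H_j|\le\exp(-cm^{1/4})$ by (10) and Lemma 4. In particular, $t_{j^*}$ loses at most $C/m^2$. If $j\notin J$, then $|j-y|\ge1$, whereas some type in $J$ is within $1/2$ of $y$. So $\gamma_j-\gamma_{j^*}\ge c/m^2$ by (3).
- Let $|j-y|>C_0\sqrt m$, where $C_0$ is a large constant. Then $\gamma_j-t_jH_j\ge 1/m$ by (2) and Lemma 1.
- For the remaining $j$, Lemma 6 and (3) give
$$\gamma_j-t_jH_j\ge\frac{qL}{2m}\Big[\Big(1+\frac{\varepsilon'}{2s}\Big)^2-1-o(1)\Big]\ge\frac cm .$$

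So every price outside $J$ is strictly worse than $t_{j^*}$ against every $H\in\mathcal H_n$. Moving weight from such a price to $t_{j^*}$ strictly improves the worst case. Under the additional assumption, the other price in $J$ is also strictly worse, because $\exp(-cm^{1/4})=o(\exp(-m^{1/5}))$.

*Parts 1 and 3.* Suppose that the posted price $t_j$ is optimal. By Lemma 1,
$$\gamma_j+t_ja_n(j)\le C/n^2.$$
For $n_0$ large, (2) then forces $\mu m\le j\le(1-\mu)m$, and Lemma 5(1) rules out $n+1\le\mu m$. Hence $n\ge cm$, and therefore
$$|j-y|\le C,\qquad a_n(j)\le C/m^2. \tag{13}$$

If $\theta=1/2$, take $Z_i=(-1)^i\binom{m-2}{i-1}$, which lies in $W_{m-2}\subseteq W_n$. It satisfies $|Z_j|\ge c\|Z\|_\infty$, so (6) contradicts (13). This proves part 3.

Now let $\theta<1/2$. Lemma 5(2) and (13) give $j\le\tau_{n+1}$, and so $n\ge\sigma m-C$. By (11),
$$y-C\le j\le\tau_{n+1}\le y+(s-\varepsilon')\sqrt m+C. \tag{14}$$

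We next verify the hypothesis of Lemma 8. The sequence $Y=\sum_{k>n}T_k(j)T_k$ lies in $W_n$. It satisfies $Y_j=E_n(j)^2$ and $\|Y\|_\infty\le m\|Y\|_b=mE_n(j)$. By (6),
$$a_n(j)\ge cE_n(j)/m^2,$$
so $E_n(j)\le C$ by (13). Lemmas 1 and 4, together with (10), now give
$$|H_i|\le Cm^{-3/2}\sqrt{\log m}\qquad\text{for all } i\le j \text{ and all } H\in\mathcal H_n.$$
Hence every $g\in\mathcal M_n$ is positive at all types below $j$.

Let $H$ and $x$ be given by Lemma 8. Since $H$ is the only worst case for the optimal mechanism $t_j$, it is the adversary's strategy in a saddle point. By (5),
$$t_iH_i\le\gamma_i\qquad\text{for all }i. \tag{15}$$

Let $Z$ and $u$ be given by Lemma 7, and put $v=\min\{x,u\}$. We claim that $|H_v|\ge(1-o(1))f_v/2$.

- If $v=u$, this follows from Lemma 8(2).
- If $v=x$, then $H_{x+1}-H_x=f_x$, while $H_{x+1}+H_x=o(1/m)$ by Lemma 6. The claim again follows.

By Lemma 6, $H_{v+1}=-H_v+o(1/m)$. So one of the types $i\in\{v,v+1\}$ satisfies
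$$t_iH_i\ge(1-o(1))\frac{qL}{2m}.$$
But (14) gives $|i-y|\le(s-\varepsilon')\sqrt m+O(m^{1/3})$. By (3),
$$\gamma_i\le\big((1-\varepsilon'/s)^2+o(1)\big)\frac{qL}{2m}.$$
This contradicts (15) and proves part 1. □

Some condition excluding ties is necessary in part 2. Suppose the two prices in $J$ tie exactly and $n\le m-2$. The first range in the proof of part 2 shows that Lemma 8 applies to both prices, with $x$ beyond both. By Lemma 8(1), the worst case for either price lowers its own revenue and raises that of the other. By (5), neither price is optimal.

As an example, let $V$ be uniform on $[4,9]$. Then $p^*=4.5$, $\theta=0.1$ and $s^2=0.45$, so the threshold is
$$n=0.6\,m+\frac4{\sqrt5}\sqrt m+o(\sqrt m).$$
The revenues of the two prices in $J$ differ by at least $m^{-2}$, unless $m\equiv5\pmod{10}$.

The example also shows that the restriction $n\ge n_0$ cannot be removed. The distribution with tails $G_j=4/t_j$ has mean tending to $4(1+\log(9/4))>6.5$. Mixing it with a point mass at $4$ gives a member of $\mathcal M_1$ against which no price earns more than $4$. So posting the lowest valuation is optimal for $n=1$, as in the mean constrained case of [9].

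## 4 The optimal mechanism below the threshold

Below the semicircle, the optimal mechanism is far from having a single price.

**Theorem 2** *Let $\theta\ne1/2$ and $\varepsilon>0$. If $m$ is sufficiently large and $\varepsilon m\le n\le(\sigma-\varepsilon)m$, then every solution of (1) has between $c\sqrt m$ and $C\sqrt m$ prices.*

*Proof* Let $(w,H)$ be a saddle point, and let $g$ be the distribution corresponding to $H$. If $w_i>0$, then (5) and Lemma 1 give $\gamma_i\le C/m$. Thus $|i-y|\le C\sqrt m$, which proves the upper bound.

For the lower bound, note that $0\in\mathcal H_n$, so $\sum_iw_i\gamma_i\le\Lambda_n\le C/m^2$. By Markov's inequality, some type $j$ with $|j-y|\le C$ has $w_j\ge c$. Moreover,
$$-\sum_iw_it_iH_i=\Lambda_n-\sum_iw_i\gamma_i\le C/m^2. \tag{16}$$

We first show that $g$ is positive near $j$. By (5), $H_l\le C\gamma_l$ for all $l$. By (8),
$$0=\sum_lQ_i(l)H_l\le Q_i(i)H_i+C\sum_lQ_i(l)\gamma_l,\qquad Q_i(i)\ge c.$$
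Using (2) and (8) again, we get $|H_i|\le C((i-y)^2+1)/m^2$. So there is a constant $\delta>0$ such that $g_i>0$ whenever $|i-j|\le2\delta\sqrt m$.

Let $N=\lfloor\delta'\sqrt m\rfloor$, with $\delta'\le\delta$ to be chosen. Suppose that the set $S=\{u\ne j:w_u>0\}$ has at most $N$ elements. Put $d=\varepsilon m/(8N)$ and
$$P(i)=K_{d,j}(i)^{3N}\prod_{u\in S}\frac{i-u}{j-u}.$$
The degree of $P$ is at most $\varepsilon m/2$. Each distance $|j-u|$ occurs at most twice. So for $r=|i-j|\ge N$, inequality (7) gives
$$|P(i)|\le\Big(\frac{CN}{r}\Big)^{3N}\prod_{l=1}^N\Big(1+\frac rl\Big)^2\le\Big(\frac{CN}{r}\Big)^{3N}\Big(\frac{2er}{N}\Big)^{2N}\le\Big(\frac{C_1N}{r}\Big)^N,$$
where $C_1\ge1$ does not depend on $\delta'$. Choose $\delta'=\delta/C_1$. Then $|P(i)|\le1$ for $|i-j|\ge\delta\sqrt m$.

Take $k=\sigma m+O(1)$ from Lemma 5(2), and let $Z=PT_k/T_k(j)$. Then:

- $Z\in W_n$, because $k-1-\varepsilon m/2\ge n$;
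- $Z_j=1$, and $Z$ vanishes on $S$;
- $|Z_i|\le C_2$ for $|i-j|\ge\delta\sqrt m$, for some constant $C_2$.

Put $h=\min_if_i/(2C_2)$, and consider $H'=(1-\eta)H-\eta hZ$ for small $\eta>0$. Its probabilities are
$$(1-\eta)g_i+\eta\big(f_i-h(Z_i-Z_{i+1})\big).$$
They are nonnegative for $|i-j|>2\delta\sqrt m$ by the choice of $h$. At the other types $g_i>0$, so they are nonnegative once $\eta$ is small enough. Hence $H'\in\mathcal H_n$.

By (16), replacing $H$ by $H'$ increases the loss of $w$ by
$$\eta\Big(hw_jt_j+\sum_iw_it_iH_i\Big)\ge\eta\Big(\frac cm-\frac C{m^2}\Big)>0 .$$
This contradicts the fact that $H$ is a worst case for $w$. Thus $|S|>N$. □

## 5 The worst-case revenue of a posted price

Let $\Lambda_n^{\mathrm{post}}=\min_j\{\gamma_j+t_ja_n(j)\}$ be the loss of the best posted price. The quantity $\Lambda_n^{\mathrm{post}}-\min_j\gamma_j$ is the amount by which its guarantee falls short of the revenue of a seller who knows $f$.

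**Theorem 3** *Let $\theta\ne1/2$.*

1. *For each $\varepsilon>0$, all large $m$ and $5\le n\le(\sigma-\varepsilon)m$, we have $c/n\le\Lambda_n^{\mathrm{post}}\le C/n$, whereas $\Lambda_n\le C/n^2$.*
2. *If $n/m\to\alpha\in(\sigma,1)$, then $\Lambda_n^{\mathrm{post}}-\min_j\gamma_j=\exp(-(I(\alpha)+o(1))m)$, where*
$$I(\alpha)=2\int_{\min\{\theta,1-\theta\}}^{(1-\sqrt{1-\alpha^2})/2}\operatorname{arccosh}\frac{\alpha}{2\sqrt{u(1-u)}}\,du .$$

*Proof* The upper bounds in part 1 follow from (2) and Lemma 1. For the lower bound, fix a small $\delta>0$. If $|j-y|>\delta m$, then $\gamma_j\ge c$. Otherwise, Lemma 5(1) gives $a_n(j)\ge c/n$ when $n+1\le\mu m$. When $n+1>\mu m$, we have $\tau_{n+1}<j$ for $\delta$ small enough, and Lemma 5(2) gives the same bound.

For part 2, let $j=y+O(1)$ and $\Sigma=\sum_{i=j}^{\tau_{n+1}-1}\kappa_{n+1}(i)$. Since $\kappa_k(i)=2\operatorname{arccosh}(\sqrt{\lambda_k}/\nu(i))$, this is a Riemann sum, and $\Sigma=(I(\alpha)+o(1))m$.

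Lemma 4 and (10) bound $a_n(j)$ from above. Inequality (6) with $Z=T_{n+1}$, together with Lemmas 2 and 3, bounds it from below. We obtain
$$\frac cm\,e^{-\Sigma-\sqrt m}\le a_n(j)\le Cm\,e^{-\Sigma}.$$
In particular $\Lambda_n^{\mathrm{post}}\le C/m^2$, so the best posted price $t_{\hat\jmath}$ has $\hat\jmath=y+O(1)$. A minimizer $j_0$ of $\gamma_j$ also has $j_0=y+O(1)$. The shortfall lies between $t_{\hat\jmath}\,a_n(\hat\jmath)$ and $t_{j_0}a_n(j_0)$, which proves the claim. □

## 6 Concluding remarks

On a fine grid, a posted price becomes robustly optimal only after a definite fraction of all the moments is known. That fraction is the height of a semicircle over the monopoly price.

The same threshold governs one question about minimax regret, a criterion that [9] proposes for further study. A mechanism has zero regret only if each of its prices is best against every $g\in\mathcal M_n$, and such a price solves (1). So the minimax regret is positive in the range of Theorem 1(1). It is zero in the range of Theorem 1(2) when the gap condition holds.

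Our analysis assumes exact moments and equal spacing. It does not decide what happens inside the window of width $o(\sqrt m)$. It also leaves open how the menu shrinks from order $\sqrt m$ as $n$ approaches the threshold.

## Appendix

In both proofs we drop the index $k$.

*Proof of Lemma 2* Let $r_j=U(j+1)/U(j)$, with $1/r_0=0$. By (9),
$$r_j=2\cosh\kappa(j)-1/r_{j-1}.$$
The function $\kappa$ is nonincreasing on $[1,\tau)$. By induction, $1/r_{j-1}\le e^{-\kappa(j)}$, and hence $r_j\ge e^{\kappa(j)}$.

Write $r_j=e^{\kappa(j)+\eta_j}$ with $\eta_j\ge0$. Then
$$\eta_j^2\le2\cosh(\kappa(j)+\eta_j)-2\cosh\kappa(j)=1/r_j-1/r_{j-1}.$$
The right side telescopes, so $\sum_j\eta_j^2\le1$. By the Cauchy–Schwarz inequality, $\sum_j\eta_j\le\sqrt m$. □

*Proof of Lemma 3* Put $e_j=4-\lambda/b_j$, so that $\partial^2U(j)=-e_jU(j)$. Both $\tau$ and $m/2-\tau$ are of order $m$. On $[\tau,m/2]$, the sequence $e_j$ is positive and increasing, with $e_j\ge c(j-\tau)/m$.

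Let $d=\lceil m^{1/3}\rceil$. On $[\tau-d,\tau]$ we have $|e_j|\le Cd^{-2}$, and $0<U(j)\le U(\tau)$ by Lemma 2. Inequality (12) gives
$$U(\tau)-U(\tau-1)\le CU(\tau)/d.$$

Let $\pi$ be the first $j\ge\tau$ with $U(j+1)\le U(j)$. For $\tau\le j<\pi$ with $j\le m/2$,
$$0<U(j+1)-U(j)=U(\tau)-U(\tau-1)-\sum_{i=\tau}^je_iU(i)\le U(\tau)\Big(\frac Cd-\frac{c(j-\tau)^2}{m}\Big).$$
Hence $\pi\le\tau+Cd$ and $U(\pi)\le CU(\tau)$. Also $0\le U(j)\le U(\pi)$ for $j\le\pi$.

For $\pi\le j\le m/2$, define the Sonin function
$$N_j=\frac{U(j)^2-U(j-1)U(j+1)}{e_j}.$$
The recurrence shows that, for either choice of sign,
$$N_j=\frac{(U(j)-U(j\pm1))^2}{e_j}+U(j)U(j\pm1). \tag{17}$$
Use (17) with the plus sign at $j$ and with the minus sign at $j+1$. Since $e_j$ increases, $N_{j+1}\le N_j$. Minimizing (17) over the value of $U(j\pm1)$ gives
$$N_j\ge(1-e_j/4)\,U(j)^2\ge k^2U(j)^2/\nu(j)^2.$$

At $j=\pi$, the increment $h=U(\pi)-U(\pi-1)$ satisfies $0\le h\le e_\pi U(\pi)$. Therefore
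$$N_\pi=U(\pi)^2+h\big(h/e_\pi-U(\pi)\big)\le U(\pi)^2.$$
This proves the first claim for $j\le m/2$. It follows for the other $j$ by symmetry.

In particular, $\|T\|_\infty\le(m/k)U(\pi)\le CU(\tau)$. For $\tau-C_0\le j<\tau$ we have $U(j+1)/U(j)\le2-e_j\le3$. This proves the second claim. □
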